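\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}

\newtheorem{theor}{Theorem}[section]
\newtheorem{lem}[theor]{Lemma}
\newtheorem{cor}[theor]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[theor]{Definition}
\newtheorem{exam}[theor]{Example}
\newtheorem{rem}[theor]{Remark}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mc}{\mathrm{mc}}
\newcommand{\cyc}{\mathrm{cyc}}
\newcommand{\dist}{\mathrm{dist}}

\title[Soft tree constraints]{Domain size oscillations of Markov logic networks with a soft tree constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $T$ be a tree with $k\geq 2$ edges. Consider the Markov logic network on graphs whose only soft constraint, with a fixed weight $w>0$, forbids copies of $T$. If $T$ is a star this is a soft bound on the degrees, and Koponen has shown that it is almost surely violated on large domains. We ask what the random graph looks like instead, and whether its shape settles as the domain size $n$ grows.

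We prove that it settles if and only if $T$ is a star. Almost all degrees are asymptotic to an explicit real number $x_n$ of order $(\log n)^{1/(k-1)}$. For a star the graph is quasirandom. For every other tree there is a threshold $\theta_T\in(0,1/2)$, independent of $w$, for the distance from $x_n$ to the nearest integer. Below it the graph is quasirandom, and above it some cut contains a proportion of the edges that is bounded away from $1/2$. So for every weight the graph alternates forever between two phases.

For trees of diameter at most 3 we also decide when the first-order convergence law holds. Stars and the path with three edges give a 0-1 law. For all other such trees, and all weights, the probability of containing a 5-cycle has lower limit 0 and upper limit 1.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Soft constraints and large domains}

A rule such as ``nobody has more than three friends'' is rarely true without exception. A {\em Markov logic network} (MLN) \cite{RD} treats it as a {\em soft constraint}: the rule gets a weight $w$, and each violation multiplies the probability of a possible world by $2^{-w}$. The same weighted rule then defines a distribution on the worlds of every finite size $n$. Weights are often fitted on one domain and used on a much larger one, so it matters whether these distributions resemble each other for large $n$.

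Koponen \cite[Section~4]{Kop} studied precisely the rule that no vertex of a graph has more than $\Delta$ neighbours. She proved that, however large the fixed weight is, the probability that the rule holds tends to 0. This leaves open which graphs the MLN does produce.

The rule forbids the star with $\Delta+1$ edges. Any other forbidden tree also expresses a kind of sparsity. For example, a forbidden double star says, roughly, that two popular people are not friends. We therefore ask:
\begin{quote}
{\em For which trees $T$ does the random graph defined by the soft constraint ``there is no copy of $T$'' settle into one shape as $n\to\infty$?}
\end{quote}

\subsection{Contributions}

Theorem~\ref{degrees} shows that, for every tree with $k\geq2$ edges, all degrees have the order of a real number $x_n\sim(\log_2 n/(2wk))^{1/(k-1)}$. It also gives the exponential rate at which the probability of the hard constraint vanishes.

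The main result is Theorem~\ref{phases}. Stars give quasirandom graphs. For every other tree and every weight, the graph is quasirandom when $x_n$ is close to an integer and far from quasirandom otherwise. The boundary between the two cases is sharp and depends only on the distances between the edges of $T$. Theorem~\ref{half} describes the second phase when $x_n$ is close to a half-integer. The vertices then split into two equal classes whose degrees differ by one, and edges prefer to join different classes. For many trees the graph is nearly bipartite.

The reason is that degrees are integers. When $x_n$ is far from an integer it pays to mix two degrees. The number of stars depends only on the degree sequence, but the number of copies of any other tree drops when high degrees are joined to low ones. The saving has order $nx_n^{k-2}$, while the entropy lost by such a wiring has order $nx_n$.

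Theorem~\ref{logic} shows that first-order logic can detect the alternation. Among trees of diameter at most 3, the convergence law holds exactly for stars and for the path with three edges. In particular, Koponen's soft degree bound satisfies a 0-1 law whose almost sure theory depends neither on $\Delta$ nor on $w>0$.

\subsection{Related work and discussion}

The effect of the domain size on MLNs was raised in \cite{Poole}, among other places. The closest results to ours are due to Tousinejad and Koponen. In \cite{TK2} they show that a soft constraint forbidding the clique $K_r$, $r\geq3$, gives an almost surely $(r-1)$-partite graph and a 0-1 law, for every positive weight. In \cite{TK1} they classify a family of two-variable MLNs for coloured digraphs. The convergence law can fail there, but only when the weights satisfy an exact equation, and the failure comes from a set of logarithmically many coloured elements. Here there is a single clause, no weight avoids the oscillation, and the whole graph is reorganized. For the {\em hard} degree bound $\Delta\geq2$ there is a convergence law but no 0-1 law \cite{Kop12}.

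Our distributions are exponential random graphs with an unscaled parameter. Under the dense scaling of Chatterjee and Diaconis \cite{CD} a penalty on a tree creates no structure, since Sidorenko's inequality for trees makes a constant graphon optimal. Draief, Ganesh and Massouli\'e \cite{DGM} proved degree concentration and expansion when two-stars are penalized and the number of edges is fixed at order $n\log n$. That is close to our case $k=2$. For bounded average degree, see \cite{Muk} for statistics that depend on the degree sequence, and \cite{BMGP} for a statistical physics analysis of degree correlations.

Some of our tools are borrowed. Counting trees by a random embedding and convexity goes back to \cite{AHL, Del, MV}, where it gives extremal bounds; see \cite{Wil} for the sharp bound at large average degree. We keep the error in the convexity step exactly and minimize it over integer degrees. We also use McKay's enumeration formulas \cite{McK84, McK85}, switchings in the style of \cite{MWW}, and a complete theory known from the work of Shelah and Spencer \cite{SS}.

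\subsection{Notation and terminology}

Graphs are simple, and $\bW_n$ is the set of graphs on $[n]=\{1,\ldots,n\}$. A graph $G$ has $|G|$ vertices and $e(G)$ edges, and $e(A,B)$ counts the ordered adjacent pairs in $A\times B$. The largest proportion of the edges that cross a cut is $\mc(G)$. We write $(y)_a=y(y-1)\cdots(y-a+1)$. A {\em double star} is a tree of diameter 3. It consists of a central edge with $a\geq1$ leaves at one end and $b\geq1$ leaves at the other.

An event holds {\em a.a.s.} if its probability tends to 1. A statement ``a.a.s.\ $X=o(y_n)$'' means that $X/y_n\to0$ in probability. When we assume that $\theta_n\to\theta$, we let $n$ run through any sequence with this property. The letters $c,C$ denote positive constants, which may depend on $T$ and $w$ and may change from line to line.

\section{Soft tree constraints versus hard ones}

\noindent
Fix $w>0$ and a tree $T$ with $k\geq2$ edges and vertex set $[k+1]$. Put $\beta=w\ln2$. In this section we define the model and state how large its degrees are.

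\begin{defin}
Let $\varphi_T(v_1,\ldots,v_{k+1})$ be the clause
\[
\bigvee_{i<j}v_i=v_j\ \vee\ \bigvee_{ij\text{ an edge of }T}\neg E(v_i,v_j).
\]
Let $N(G)$ be the number of tuples that violate it in $G$, that is, the number of {\em embeddings} (injective homomorphisms) of $T$ into $G$. The MLN $\{(\varphi_T,w)\}$ determines the distribution
\[
\PP_n(G)=e^{-\beta N(G)}/\Xi_n,\qquad\text{where }\ \Xi_n=\sum_{H\in\bW_n}e^{-\beta N(H)}.
\]
\end{defin}

\noindent
The star with $k=\Delta+1$ edges gives the distribution of \cite[Section~4]{Kop}.

\begin{defin}
For $t\in T$ let $a_t=\deg_T(t)-1$, so that $\sum_ta_t=k-1$. Let
\[
g(y)=\prod_{t\in T}(y-1)_{a_t}\quad\text{and}\quad R(y)=yg(y).
\]
For large $n$, let $x=x_n$ be the unique solution $x>k$ of
\begin{equation}\label{defx}
2\beta R'(x)=\ln(n/x),
\end{equation}
and let $\theta_n\in[0,1/2]$ be the distance from $x_n$ to the nearest integer.
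\end{defin}

\noindent
The motivation is that there are roughly $(en/y)^{ny/2}$ graphs that are $y$-regular, most of them with about $nR(y)$ embeddings of $T$. Their total weight is stationary at $y=x$. We have $\ln n\sim2\beta kx^{k-1}$, and for $k\geq3$ the two leading coefficients of $R$ give
\begin{equation}\label{xexplicit}
x_n=\Big(\frac{\log_2n}{2wk}\Big)^{1/(k-1)}+\frac1k\sum_{t\in T}\binom{\deg_T(t)}{2}+o(1).
\end{equation}
As $x_n\to\infty$ and $x_{n+1}-x_n\to0$, every $\theta\in[0,1/2]$ is a limit point of $(\theta_n)$.

The following is proved in Appendix~\ref{appdegrees}.

\begin{theor}\label{degrees}
There are constants $0<\gamma<1<\Gamma$ such that a.a.s.\ every degree lies in $[\gamma x,\Gamma x]$, all but $o(n)$ degrees are $(1+o(1))x$, and $N(G)=(1+o(1))nx^k$. Moreover,
\[
\PP_n\big(\forall\bar v\,\varphi_T(\bar v)\big)=\exp\big(-(1+o(1))\beta(k-1)nx^k\big).
\]
\end{theor}

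\noindent
For stars, the argument in \cite{Kop} bounds this probability by $O(1/n)$.

\section{Stars versus other trees}

\noindent
Theorem~\ref{degrees} sees only the number of edges of $T$. The shape of $T$ enters through the following polynomial, which up to normalization is the Hosoya polynomial of the line graph of $T$.

\begin{defin}
Let $q(\lambda)=\sum_{\{e,f\}}\lambda^{\dist(e,f)}$. The sum is over unordered pairs of distinct edges of $T$, and $\dist(e,f)$ is the distance between their nearest endpoints. Equivalently,
\begin{equation}\label{qform}
q(\lambda)=\frac{k-1}{2}+\frac12\sum_{t,t'\in T}a_ta_{t'}\lambda^{\dist(t,t')}.
\end{equation}
\end{defin}

\noindent
Thus $q(1)=\binom k2$. If $T$ is a star then $q$ is constant, and otherwise $q'(0)>0$.

\begin{defin}
A {\em pattern} $(\nu,z)$ consists of a symmetric probability distribution $\nu$ on $\Omega\times\Omega$, for a finite set $\Omega$, whose marginal $\pi$ is positive, and a function $z:\Omega\to\mathbb Z$. Let
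\[
\ip{f}{f'}=\sum_i\pi_if(i)f'(i),\qquad P_{ij}=\frac{\nu_{ij}}{\pi_i},\qquad
I(\nu)=\sum_{i,j}\nu_{ij}\ln\frac{\nu_{ij}}{\pi_i\pi_j}.
\]
The operator $P$ is self-adjoint with spectrum in $[-1,1]$. Define
\[
\cE_\theta(\nu,z)=\ip{z}{q(P)z}-2\theta q(1)\ip z1,\qquad
\theta_T=\inf\frac{\ip z{q(P)z}}{2q(1)\ip z1},
\]
where the infimum is over all patterns with $\ip z1>0$.
\end{defin}

\noindent
One should think of $\Omega$ as a set of vertex classes, of $\nu$ as the distribution of edges between them, and of $z(i)$ as the deviation of the degrees in class $i$ from the integer nearest to $x$. Then $\cE_\theta$ is the cost of the pattern relative to a regular graph, and $\theta_T$ is the point beyond which some pattern is cheaper.

\begin{lem}\label{threshold}
(a) $q(\lambda)\geq(k-1)/2$ for all $\lambda\in[-1,1]$.\\
(b) If $T$ is not a star, then $\frac1{2k}\leq\theta_T\leq\frac{q(0)}{2q(1)}<\frac12$.\\
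(c) If $T$ is a double star, then $\theta_T=\frac{q(0)}{2q(1)}=\frac{a(a+1)+b(b+1)}{2k(k-1)}$.
\end{lem}

\begin{proof}
(a) The matrix $(\lambda^{\dist(t,t')})$ is the covariance matrix of the $T$-indexed Markov chain of uniform signs with correlation $\lambda$ along edges. So it is positive semidefinite, and we use (\ref{qform}).

(b) The lower bound follows from (a) and $z^2\geq z$. For the upper bound take $\Omega=\{0,1\}$, $z(i)=i$ and $\nu=\pi\otimes\pi$, and let $\pi_1\to0$.

(c) Here $q(\lambda)=q(0)+ab\lambda$. Draw $(i,j)$ from $\nu$ and put $y=z(i)$, $y'=z(j)$. Then $2\ip z{q(P)z}-2q(0)\ip z1$ is the expectation of
\[
q(-1)\big(y^2-y+y'^2-y'\big)+ab\big((y+y')^2-(y+y')\big),
\]
which is nonnegative for integers $y,y'$.
\end{proof}

\noindent
We say that $G$ is {\em a.a.s.\ quasirandom} if a.a.s.
\[
\max_{A,B\subseteq[n]}\Big|e(A,B)-\frac xn|A||B|\Big|=o(nx).
\]
This implies that $\mc(G)\to1/2$ in probability. The main theorem is proved in Appendix~\ref{appphases}.

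\begin{theor}\label{phases}
(a) If $T$ is a star, then $G$ is a.a.s.\ quasirandom.\\
(b) If $T$ is not a star and $\theta_n\to\theta<\theta_T$, then $G$ is a.a.s.\ quasirandom, and a.a.s.\ all but $o(n)$ degrees equal the integer nearest to $x$.\\
(c) If $T$ is not a star and $\theta_n\to\theta>\theta_T$, then there is $\varepsilon>0$ such that a.a.s.\ $\mc(G)\geq1/2+\varepsilon$.
\end{theor}

\begin{cor}
For every $w>0$, the random variable $\mc(G)$ converges in distribution as $n\to\infty$ if and only if $T$ is a star.
\end{cor}

\begin{proof}
Both $0$ and $1/2$ are limit points of $(\theta_n)$. Apply Lemma~\ref{threshold}(b) and Theorem~\ref{phases}.
\end{proof}

\noindent
In the middle of the second phase we can say more. The proof is in Appendix~\ref{apphalf}.

\begin{theor}\label{half}
Suppose that $T$ is not a star and that $\theta_n\to1/2$. Then a.a.s.\ the vertices of degree $\lfloor x\rfloor$ and those of degree $\lceil x\rceil$ form two classes of size $n/2+o(n)$. Moreover, a.a.s.\ all but $o(n)$ vertices have a proportion $(1-\lambda)/2+o(1)$ of their neighbours in the other class, in each of the following cases:
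\begin{enumerate}
\item[(a)] $k\geq4$ and $q$ has a unique minimum point $\lambda$ on $[-1,1]$;
\item[(b)] $T$ is the path with three edges and $\lambda=-(2^w-1)/(2^w+1)$.
\end{enumerate}
\end{theor}

\begin{exam}
For a double star with $k\geq4$ we get $\lambda=-1$, so the graph is nearly bipartite. The same holds if $k\geq4$ and the two colour classes of $T$ have equal size, because the sum in (\ref{qform}) then vanishes at $\lambda=-1$ and is positive on $(-1,1]$.

Now let $T$ have exactly three inner vertices, of degrees $a+1$, $b+1$, $a+1$ in this order, where $1\leq b\leq a$. Then $q(\lambda)=q(0)+2ab\lambda+a^2\lambda^2$ and $\lambda=-b/a$. Hence every rational number in $(1/2,1]$ is the proportion in Theorem~\ref{half}(a) for some tree.
\end{exam}

\begin{rem}[Weight versus domain size]
By (\ref{xexplicit}), the phase depends on $n$ and $w$ only through $(\log n)/w$. Doubling the weight has the same effect on it as replacing $n$ by $\sqrt n$. So a change of weight moves the transitions but removes none of them, and what is observed about cuts on one large domain need not transfer to a larger one.
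\end{rem}

\section{First-order limit laws}

\noindent
The size of a cut is not a first-order property, so Theorem~\ref{phases} leaves room for a first-order convergence law. We settle this for trees of diameter at most 3.

Let $\Theta$ be the theory of graphs with the following axioms, for all $j\geq1$ and $\ell\geq3$:
\begin{enumerate}
\item[(A1)] every vertex has at least $j$ neighbours;
\item[(A2)] no set of $j$ vertices spans more than $j$ edges;
\item[(A3)] there are at least $j$ cycles of length $\ell$.
\end{enumerate}
This is the almost sure theory of the binomial random graph with, say, $p=(\ln n)^2/n$, and it is complete \cite{SS}. We recall why. In a countable model, every component has infinite degrees and at most one cycle, so it is determined by the length of that cycle or by its absence. Every length occurs infinitely often. By compactness the model has a countable elementary extension with infinitely many acyclic components, and all such models are isomorphic.

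\begin{theor}\label{logic}
(a) If $T$ is a star or the path with three edges, then every axiom of $\Theta$ holds a.a.s. Hence $(\PP_n)$ satisfies a first-order 0-1 law.\\
(b) Let $T$ be a double star with $k\geq4$. If $\theta_n\to\theta<\theta_T$, then every axiom of $\Theta$ holds a.a.s. If $\theta_n\to\theta>\theta_T$, then for every odd $\ell\geq5$ there is a.a.s.\ no cycle of length $\ell$. Hence the first-order convergence law fails for every $w>0$.
\end{theor}

\noindent
The proof is in Appendix~\ref{applogic}. Every tree with two or three edges is covered by (a), so the next example is as small as possible.

\begin{exam}
Let $T$ be the double star with $a=2$ and $b=1$, so that $\varphi_T$ has five variables. Then $\theta_T=1/3$ and $x_n=1+(\log_2n/(8w))^{1/3}+o(1)$. If the fractional part of $(\log_2n/(8w))^{1/3}$ tends to a point of $(1/3,2/3)$, then a.a.s.\ there is no 5-cycle. If it tends to a point outside $[1/3,2/3]$, then the number of 5-cycles tends to infinity in probability.
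\end{exam}

\section{Conclusion}

\noindent
The soft degree bound of \cite{Kop} is violated at every vertex, but it does define a stable kind of random graph, which is quasirandom and obeys a 0-1 law. Among soft tree constraints it is the only one whose cut structure is stable. All others alternate forever between two phases, whatever the weight.

Some questions remain. We have not treated the critical case $\theta_n\to\theta_T$. For trees of diameter at least 4 we do not know when the oscillation is visible in first-order logic. When the minimum point in Theorem~\ref{half}(a) lies in $(-1,0)$, lower order terms might split the two classes further, and it would be interesting to know whether they do.

\appendix

\section{Auxiliary results}\label{appaux}

\noindent
Let $L=\ln n\sim2\beta kx^{k-1}$. Let $d$ be an integer nearest to $x$. Put $d'=d+1$ if $x\geq d$, and $d'=d-1$ otherwise. For a graph $G$ with any number of vertices let
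\[
z(v)=(d'-d)(\deg v-d),\qquad\sigma=\sigma(G)=\frac1{|G|}\sum_vz(v)^2,
\]
\[
\Psi(G)=N(G)-2R'(x)e(G)+\big(dR'(x)-R(d)\big)|G|.
\]
Let $\QQ$ be the distribution on $\bW_n$ with independent edges of odds $x/n$. So $\QQ(G)=Q_0(x/n)^{e(G)}$, where $Q_0=\exp(-nx/2+O(x^2))$. By (\ref{defx}),
\begin{equation}\label{tilt}
\PP_n(G)=\QQ(G)e^{-\beta\Psi(G)}/Z,\qquad Z=\EE_\QQ e^{-\beta\Psi}=Q_0\,\Xi_n\,e^{-\beta n(dR'(x)-R(d))}.
\end{equation}
Therefore, for $\bX\subseteq\bW_n$,
\begin{equation}\label{basic}
\PP_n(\bX)\leq\QQ(\bX)e^{-\beta\min_\bX\Psi}/Z,\quad\text{and so a.a.s.}\quad\beta\Psi(G)\leq n-\ln Z.
\end{equation}
Bernstein's inequality and a union bound over $4^n$ pairs of sets give, for each $\varepsilon>0$, a constant $c_\varepsilon>0$ with
\begin{equation}\label{bernstein}
\QQ\big(\exists A,B:\ |e(A,B)-\EE_\QQ e(A,B)|>\varepsilon nx\big)\leq e^{-c_\varepsilon nx}
\end{equation}
for large $n$. The same holds, uniformly, for all distributions with independent edges of probability at most $2x/n$.

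\subsection{An identity for tree counts}

A homomorphism from $T$ is {\em locally injective} if it is injective on the neighbourhood of each vertex. Let $N^*(G)\geq N(G)$ count these homomorphisms. Define $\Psi^*$ like $\Psi$ with $N^*$ in place of $N$, and put
\[
h(G)=\frac{\Psi^*(G)}{|G|x^{k-2}}.
\]

Suppose that $G$ has minimum degree greater than $k$. The uniform distribution on its directed edges has marginal $\pi(v)=\deg v/(2e(G))$, and its operator $P$ is the simple random walk. We write $\cE_\theta(G,\cdot)$ for $\cE_\theta$ with this distribution.

Map an edge of $T$ to a uniformly random directed edge of $G$, and extend the map outwards. At each vertex $t$, send its $a_t$ remaining neighbours injectively and uniformly to the $\deg X_t-1$ remaining neighbours of its image $X_t$. Each locally injective homomorphism $X$ is obtained with probability
\[
\Big(2e(G)\prod_t(\deg X_t-1)_{a_t}\Big)^{-1},
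\]
whichever edge we start from. Hence every $X_t$ has law $\pi$, and along every path of $T$ the map $X$ is a non-backtracking random walk started from a uniform directed edge. Put
\[
Y=\sum_t\ln\frac{(\deg X_t-1)_{a_t}}{(d-1)_{a_t}},\qquad\psi(y)=e^y-1-y\geq0,
\]
\[
D(y)=g(d)\,y\Big(1+\ln\frac{g(y)}{g(d)}\Big)-R(d)-R'(d)(y-d).
\]
Then $N^*(G)=2e(G)g(d)\EE e^Y$ and $2e(G)\EE Y=\sum_v\deg v\cdot\ln(g(\deg v)/g(d))$. Writing $e^Y=1+Y+\psi(Y)$, we obtain
\begin{equation}\label{identity}
\Psi^*(G)=\sum_vD(\deg v)+2e(G)g(d)\EE\psi(Y)+\big(R'(d)-R'(x)\big)\sum_v(\deg v-d).
\end{equation}

Let $\cyc_r(G)$ be the number of edges that lie on a cycle of length at most $r$.

\begin{lem}\label{expansion}
Fix $0<\gamma<1<\Gamma$. The following hold for large $n$, uniformly over all graphs $G$ whose degrees lie in $[\gamma x,\Gamma x]$.
\begin{enumerate}
\item[(a)] $h(G)\geq c\sigma-\frac C{|G|}\sum_v|z(v)|$. In particular $h(G)\geq c'\sigma-C'$ for some constants $c',C'>0$.
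\item[(b)] For all $\eta,\sigma_0>0$ there is $K$ with the following property. If $\sigma\leq\sigma_0$, then for some $K'\in[1/\eta,K]$ the truncation $z'=z\mathbf 1_{|z|\leq K'}$ satisfies
\[
h(G)\geq\cE_{\theta_n}(G,z')-\eta\sigma\quad\text{and}\quad\frac1{|G|}\sum_v|z(v)-z'(v)|\leq\eta\sigma.
\]
\item[(c)] If $|z|\leq K$ everywhere, for a fixed $K$, then $h(G)=\cE_{\theta_n}(G,z)+o(1)$.
\item[(d)] $0\leq\Psi^*(G)-\Psi(G)\leq Cx^{k-2}\cyc_k(G)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $m=|G|$. We have $D(d)=D'(d)=0$, and $D''(y)=(k-1+O(1/x))g(d)/y$ on $[\gamma x,\Gamma x]$. The last term of (\ref{identity}) equals
\begin{equation}\label{linear}
-\big(2q(1)\theta_n+O(1/x)\big)x^{k-2}\sum_vz(v).
\end{equation}
As $\psi\geq0$, this proves (a).

(b) Let $J\geq1/\eta$ be a large integer and $K=2^JJ$. The numbers $K_i=2^iJ$ satisfy $\sum_{i=1}^JK_i^2|\{v:|z(v)|>K_i\}|\leq2m\sigma$. So one of them, $K'$, satisfies
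\begin{equation}\label{gap}
K'^2\,|\{v:|z(v)|>K'\}|\leq2m\sigma/J.
\end{equation}
Call $v$ {\em large} if $|z(v)|>K'$. Clearly $\sum|z-z'|\leq m\sigma/J$. Below, $C$ does not depend on $J$, while the $O$- and $o$-terms may. Since $\sigma\leq\sigma_0$ we have $2e(G)=m(x+O(1))$. Thus $\pi(v)\leq C/m$ for all $v$, and $\pi(v)=(1+o(1))/m$ if $v$ is not large. We also use $|z|\leq z^2$.

We have $D\geq0$, and $D(\deg v)=(\frac{k-1}2+o(1))x^{k-2}z(v)^2$ if $v$ is not large. So the first term of (\ref{identity}) is at least
\[
mx^{k-2}\big(\tfrac{k-1}2\ip{z'}{z'}-o(\sigma)\big).
\]

Let $\Lambda=\sum_ta_tz'(X_t)$. If no $X_t$ is large, then
\[
x^2\psi(Y)=\tfrac12\Lambda^2+O\Big(x^{-1}\sum_t|z'(X_t)|\Big).
\]
By (\ref{gap}), some $X_t$ is large with probability at most $C\sigma/(JK'^2)$, and always $\Lambda^2\leq k^2K'^2$. So the second term of (\ref{identity}) is at least
\[
mx^{k-2}\big(\tfrac12\EE\Lambda^2-C\sigma/J-o(\sigma)\big).
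\]
From any starting vertex, a non-backtracking walk and a simple random walk of length at most $k$ can be coupled to agree with probability $1-O(1/x)$. Hence
\[
\EE z'(X_t)z'(X_{t'})=\ip{z'}{P^{\dist(t,t')}z'}+o(\sigma).
\]

Finally, $|m^{-1}\sum z-\ip{z'}1|\leq\sigma/J+o(\sigma)$. Adding the three terms and using (\ref{qform}) and (\ref{linear}), we get $h(G)\geq\cE_{\theta_n}(G,z')-C\sigma/J-o(\sigma)$. Now choose $J>2C/\eta$.

(c) Repeat the computation with $K'=K$. No vertex is large, so nothing is discarded and the estimates are equalities up to $o(1)$.

(d) If a locally injective homomorphism is not injective, take two vertices $t,t'$ with the same image at minimal distance. The path between them is mapped onto a cycle of length at most $k$. There are $O(1)$ choices for $t,t'$ and at most $2\cyc_k(G)$ for the image of the first edge of this path. This fixes the images of three vertices, and each of the other $k-2$ has at most $\Gamma x$ choices.
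\end{proof}

\subsection{Lower bounds on $Z$}

We use the following consequences of McKay's theorems \cite{McK84, McK85}. Let $(r_v)$ be a degree sequence with maximum $r$ and sum $2m$, where $r^4=o(m)$. The number of graphs with these degrees is
\begin{equation}\label{mckay}
\frac{(2m)!}{m!\,2^m\prod_vr_v!}\,e^{O(r^2)},\qquad\text{and it is}\qquad\frac{m!}{\prod_vr_v!}\,e^{O(r^2)}
\end{equation}
for bipartite graphs with two given sides, each of degree sum $m$. In the bipartite case $m!/\prod_vr_v!$ is an upper bound for every degree sequence.

Let $\chi(j)=R(j)-R(d)-R'(x)(j-d)$, and note that $\chi(d)=0$.

\begin{lem}\label{lower}
(a) For $j\in\{d,d'\}$ we have $\ln Z\geq-\beta n\chi(j)-O(n\ln x)$.\\
(b) If $k\geq3$, then for every fixed pattern $(\nu,z)$,
\[
\ln Z\geq-\beta nx^{k-2}\big(\cE_{\theta_n}(\nu,z)+o(1)\big)-nxI(\nu)/2.
\]
\end{lem}

\begin{proof}
Fix a pattern. By continuity we may assume that all $\nu_{ij}>0$. Split $[n]$ into classes $V_i$ of size $\pi_in+O(1)$. For $v\in V_i$ we prescribe the number $r_{vj}=xP_{ij}+O(1)$ of its neighbours in $V_j$. For $j\neq i$, spread the total $\lfloor nx\nu_{ij}\rfloor$ evenly over $V_i$. Then choose $r_{vi}$ so that $\deg v=d+(d'-d)z(i)$, and lower it by one at a single vertex of $V_i$ if parity requires. Let $\bX$ be the set of graphs that meet these prescriptions.

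By (\ref{mckay}) and Stirling's formula, the sum of $(x/n)^{e(H)}$ over the permitted graphs $H$ between $V_i$ and $V_j$ has logarithm
\[
nx\nu_{ij}\Big(1-\ln\frac{\nu_{ij}}{\pi_i\pi_j}\Big)+O(n\ln x)
\]
if $i\neq j$, and half of this if $i=j$. Hence $\ln\QQ(\bX)=-nxI(\nu)/2+O(n\ln x)$.

For $G\in\bX$, the random walk moves from any vertex of $V_i$ to $V_j$ with probability $P_{ij}+O(1/x)$. So Lemma~\ref{expansion}(c) gives $h(G)=\cE_{\theta_n}(\nu,z)+o(1)$. As $\Psi\leq\Psi^*$, (b) follows.

For (a), use the pattern with one class whose degree is $j$. Then $I(\nu)=0$. Every $G\in\bX$ has $N(G)\leq nR(j)$ and $2e(G)\geq nj-1$, so $\Psi(G)\leq n\chi(j)+R'(x)$.
\end{proof}

\section{Proof of Theorem~\ref{degrees}}\label{appdegrees}

\noindent
Let $N_G(uv)$ be the number of embeddings of $T$ into $G+uv$ that use the edge $uv$.

\subsection*{Step 1: upper bounds in subgraphs of large minimum degree}

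Deleting an edge $uv$ multiplies the probability of a graph by $e^{\beta N_G(uv)}$. So for each pair $uv$, the probability that it is an edge with $\beta N_G(uv)>3L$ is at most $n^{-3}$. Hence a.a.s.
\begin{equation}\label{edgecost}
N_G(uv)\leq3L/\beta=O(x^{k-1})\quad\text{for every edge }uv.
\end{equation}
Assume (\ref{edgecost}), and let $v$ belong to a subgraph $H$ of minimum degree at least $\gamma x$, for a constant $\gamma>0$. We claim that, with $C$ depending on $\gamma$,
\begin{enumerate}
\item[(i)] $\deg_Gv\leq Cx$;
\item[(ii)] if $t\in T$ and $T'$ is a component of $T-t$, rooted at the neighbour of $t$, then at most $Cx^{e(T')}$ embeddings of $T'$ into $G$ send the root to $v$.
\end{enumerate}
For (i), choose $t\in T$ that has a leaf $t_1$ and another vertex $t_2$ as neighbours. Map $tt_2$ to a fixed edge $vv'$ of $H$. Embed the rest of $T-t_1$ greedily in $H$, and send $t_1$ to any unused neighbour of $v$ in $G$. This gives $N_G(vv')\geq(\gamma x-k)^{k-2}(\deg_Gv-k)$, and (i) follows. For (ii), each embedding of $T'$ extends greedily in $H$ to at least $(\gamma x-k)^{k-e(T')}$ embeddings of $T$. By (i) and (\ref{edgecost}), only $O(x^k)$ embeddings of $T$ use $v$.

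\subsection*{Step 2: most vertices}

We have $\EE_\QQ N\leq nx^k$ and $\EE_\QQ2e(G)=nx-O(x^2)$, so $\EE_\QQ\Psi\leq Cnx^{k-1}$. Jensen's inequality gives $\ln Z\geq-Cnx^{k-1}$. By (\ref{basic}), a.a.s.\ $\Psi(G)\leq Cnx^{k-1}$.

Repeatedly delete vertices of degree less than $x/8$. Let $H$ be what remains, and let $j=n-|H|$. Then $e(G)\leq e(H)+jx/8$, so
\[
\Psi(G)\geq\Psi(H)+j\big(dR'(x)-R(d)-xR'(x)/4\big)\geq\Psi(H)+jx^k/3.
\]
By (i), parts (a) and (d) of Lemma~\ref{expansion} apply to $H$. As $\cyc_k(H)\leq Cnx$, they give
\[
\Psi(H)\geq cx^{k-2}\sum_{v\in H}(\deg_Hv-d)^2-Cnx^{k-1}.
\]
So a.a.s.\ $j=O(n/x)$, $\sum_{v\in H}(\deg_Hv-d)^2=O(nx)$ and $|\Psi(G)|=O(nx^{k-1})$. It follows that all but $o(n)$ degrees of $G$ are $(1+o(1))x$, that $2e(G)\sim nx$, and that $N(G)\sim nx^k$.

Since a.a.s.\ $\Psi\geq-Cnx^{k-1}$, (\ref{basic}) also gives $\ln Z\leq Cnx^{k-1}$. By (\ref{tilt}), $\ln\Xi_n\sim\beta(k-1)nx^k$. A $T$-free graph has fewer than $kn$ edges, so the number of such graphs is between $1$ and $e^{O(nL)}$. As $L=o(x^k)$, the formula for $\PP_n(\forall\bar v\,\varphi_T)$ follows.

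\subsection*{Step 3: all vertices}

Let $G\in\bW_n$ and $H$ be as in Step 2. Let $\ell(v)$ count the pairs of a leaf $t$ of $T$ and an embedding of $T-t$ that sends the neighbour of $t$ to $v$. As $T$ has at most $k$ leaves, $\sum_v\max(\deg v-k,0)\ell(v)\leq kN(G)$. By Markov's inequality there is a set $U$ of at least $n/4$ vertices of $H$ with $\ell(v)\leq\frac32kx^{k-1}$, and hence with $\beta\ell(v)\leq0.76L$.

Let $m=\lfloor\delta x\rfloor$ for a small constant $\delta>0$, and join a new vertex $n+1$ to any $m$ vertices of $U$. At most $0.76mL/\beta$ new embeddings send a leaf to $n+1$. By (ii), at most $Cm^rx^{k-r}\leq C\delta mx^{k-1}$ send a given vertex of degree $r\geq2$ to it. So for small $\delta$, the quantity $\beta N$ grows by at most $0.8mL$. Therefore
\[
\Xi_{n+1}\geq\tfrac12\,\Xi_n\binom{\lceil n/4\rceil}{m}n^{-0.8m}\geq n^{m/6}\,\Xi_n.
\]
Deleting a vertex does not increase $N$. So the graphs in $\bW_{n+1}$ in which a given vertex has degree at most $m/12$ contribute at most $(n+1)^{m/12}\Xi_n$ to $\Xi_{n+1}$. By a union bound, a.a.s.\ all degrees exceed $m/12$. This gives $\gamma$, and (i) with $H=G$ gives $\Gamma$. \hfill$\square$

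\medskip\noindent
From now on $\gamma$ and $\Gamma$ are the constants of Theorem~\ref{degrees}.

\begin{lem}\label{short}
There is $\kappa>0$ such that, for every fixed $r$, a.a.s.\ $\cyc_r(G)\leq n^{1-2\kappa}$.
\end{lem}

\begin{proof}
Consider graphs with all degrees in $[\gamma x,\Gamma x]$. Every edge satisfies $\beta N_G(uv)\geq\beta(\gamma x-k)^{k-1}\geq3\kappa L$ for some $\kappa>0$, so $\PP_n(G)\leq n^{-3\kappa}\PP_n(G-uv)$. If $uv$ is on a cycle of length at most $r$, then it is one of at most $n(\Gamma x)^r$ pairs at distance less than $r$ in $G-uv$. So these graphs contribute at most $n^{1-3\kappa}(\Gamma x)^r$ to $\EE\,\cyc_r$. Apply Markov's inequality.
\end{proof}

\noindent
Call $G\in\bW_n$ {\em typical} if its degrees lie in $[\gamma x,\Gamma x]$ and $\Psi^*(G)-\Psi(G)\leq n^{1-\kappa}$. By Theorem~\ref{degrees} and Lemmas~\ref{expansion}(d) and~\ref{short}, $G$ is a.a.s.\ typical.

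\section{Proof of Theorem~\ref{phases}}\label{appphases}

\subsection*{Part (a)}

For a star, $N(G)=\sum_vR(\deg v)$ and $\Psi(G)=\sum_v\chi(\deg v)$. The function $\chi$ is convex on $[k,\infty)$ with minimum at $x$. So its minimum over the integers in this range is attained at some $j\in\{d,d'\}$, and typical graphs have $\Psi\geq n\chi(j)$. By (\ref{basic}) and Lemma~\ref{lower}(a), every set $\bX$ of typical graphs satisfies
\begin{equation}\label{transfer}
\PP_n(\bX)\leq\QQ(\bX)e^{O(n\ln x)}.
\end{equation}
Now (\ref{bernstein}) shows that $G$ is a.a.s.\ quasirandom.

\medskip\noindent
From now on $T$ is not a star, so $k\geq3$. By (\ref{basic}) and Lemma~\ref{lower}(b), for every fixed pattern $(\nu,z)$, a.a.s.
\begin{equation}\label{upper}
h(G)\leq\cE_{\theta_n}(\nu,z)+\frac{I(\nu)}{2\beta x^{k-3}}+o(1).
\end{equation}
The pattern with one class and $z=0$ gives $h(G)\leq o(1)$. By Lemma~\ref{expansion}(a), a.a.s.\ $\sigma\leq\sigma_0$ for some constant $\sigma_0$. When $T$ is not a star we include this condition in the word ``typical''.

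\subsection*{Part (b)}

Let $G$ be typical, let $z'$ be given by Lemma~\ref{expansion}(b), and put $\alpha=n^{-1}\sum_v|z'(v)|$. By the definition of $\theta_T$ and Lemma~\ref{threshold}(a),
\[
\cE_{\theta_n}(G,z')\geq(1-\theta_n/\theta_T)\ip{z'}{q(P)z'}\geq c_1\alpha,
\]
where $c_1>0$ does not depend on $\eta$. So parts (b) and (a) of Lemma~\ref{expansion} give
\[
h(G)\geq c_1\alpha-\eta\sigma\quad\text{and}\quad h(G)\geq c\sigma-C\alpha-C\eta\sigma.
\]
Add $C/c_1$ times the first inequality to the second and take $\eta$ small. We obtain $h(G)\geq c_2\sigma$ for all typical $G$, with $c_2>0$.

As a.a.s.\ $h(G)\leq o(1)$, a.a.s.\ $\sigma=o(1)$, so all but $o(n)$ degrees equal $d$. Also, typical graphs have $\Psi\geq-n^{1-\kappa}$. Lemma~\ref{lower}(a) with $j=d$ then gives (\ref{transfer}), and quasirandomness follows as before.

\subsection*{Part (c)}

Let
\[
m_0=\min_{\mu\geq0}\big(q(1)\mu^2+q(0)\mu(1-\mu)-2\theta q(1)\mu\big)\leq0.
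\]
We show that graphs without a large cut cannot get much below $m_0$, while some pattern does.

Let $G$ be typical with $\mc(G)\leq1/2+\varepsilon$, and take $K$ and $z'$ from Lemma~\ref{expansion}(b). Every $s:[n]\to\{\pm1\}$ satisfies $\ip s{Ps}\geq-2\varepsilon$. By independent random rounding, $\ip f{Pf}\geq-8K^2\varepsilon$ whenever $|f|\leq2K$. Applying this to $P^if$ gives $\ip f{P^jf}\geq-8K^2\varepsilon$ for odd $j$, and for even $j$ this quantity is nonnegative.

Take $\mu=\ip{z'}1$ and $f=z'-\mu$. The coefficients of $q$ are nonnegative, so
\[
\cE_\theta(G,z')\geq q(1)\mu^2+q(0)\ip ff-2\theta q(1)\mu-8q(1)K^2\varepsilon\geq m_0-8q(1)K^2\varepsilon.
\]
For $\mu\geq0$ the last step uses $\ip ff\geq\mu(1-\mu)$, which holds because $z'$ is integer valued. For $\mu<0$ it uses $m_0\leq0$. Hence
\begin{equation}\label{nocut}
h(G)\geq m_0-\eta\sigma_0-8q(1)K^2\varepsilon-o(1).
\end{equation}

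Next we claim that a.a.s.\ $h(G)\leq m_0-\delta$ for some $\delta>0$. Suppose first that $2\theta q(1)\leq q(0)$. Then $m_0=0$. By Lemma~\ref{threshold}(c), $T$ is not a double star, so $k\geq4$. As $\theta>\theta_T$, some pattern has $\cE_\theta<0$, and the claim follows from (\ref{upper}).

Otherwise the minimum defining $m_0$ is attained at
\[
\mu=\frac{2\theta q(1)-q(0)}{2(q(1)-q(0))}\in(0,1/2].
\]
Take $\Omega=\{0,1\}$, $z(i)=i$, $\pi_1=\mu$ and $\nu_{11}=\mu^2+\lambda\mu(1-\mu)$, with $\lambda<0$ close to $0$. The eigenvalues of $P$ are $1$ and $\lambda$, so
\[
\cE_\theta(\nu,z)=m_0+\big(q(\lambda)-q(0)\big)\mu(1-\mu),\qquad I(\nu)=O(\lambda^2).
\]
As $q'(0)>0$, the claim again follows from (\ref{upper}).

Choose $\eta$ and then $\varepsilon$ so that $\eta\sigma_0+8q(1)K^2\varepsilon<\delta$. Then (\ref{nocut}) a.a.s.\ fails, so a.a.s.\ $\mc(G)>1/2+\varepsilon$. \hfill$\square$

\section{Proof of Theorem~\ref{half}}\label{apphalf}

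\noindent
Let $G$ be typical. Put $s(v)=1$ if $z(v)\geq1$, and $s(v)=-1$ otherwise. Let $\rho$ be the proportion of vertices with $z(v)\notin\{0,1\}$, that is, with degree other than $\lfloor x\rfloor$ and $\lceil x\rceil$. Take $z'$ from Lemma~\ref{expansion}(b) and let $f=z'-1/2$. The set where $z'\neq z$ has $\pi$-measure $O(\eta)$, and
\begin{equation}\label{halfbound}
h(G)\geq\ip f{q(P)f}-q(1)/4-\eta\sigma_0-o(1).
\end{equation}
For $\lambda\in[-1,1]$, let $\nu_\lambda$ be the symmetric distribution on $\{0,1\}^2$ with uniform marginal and second eigenvalue $\lambda$. With $z(i)=i$ it has $\cE_{1/2}=(q(\lambda)-q(1))/4$.

\subsection*{The case $k\geq4$}

Let $q_*=\min_{[-1,1]}q>0$. By (\ref{upper}) and (\ref{halfbound}), a.a.s.
\[
q_*\big(\ip ff-\tfrac14\big)+\ip f{(q(P)-q_*)f}=O(\eta).
\]
Both terms are nonnegative. Since $f^2-1/4\geq2$ wherever $z'\notin\{0,1\}$, we get $\rho=O(\eta)$. We have $(f-s/2)^2\leq f^2-1/4$ where $z'=z$, and $(f-s/2)^2\leq1$ elsewhere. So $\|f-s/2\|^2=O(\eta)$, and therefore $\ip s{(q(P)-q_*)s}=O(\eta)$.

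As $\eta$ is arbitrary, a.a.s.\ $\rho=o(1)$ and the spectral measure of $s$ concentrates at the minimum points of $q$. The point $1$ is not one of them, so $\ip s1=o(1)$ and both classes have size $n/2+o(n)$. If the minimum point $\lambda$ is unique, then $\|Ps-\lambda s\|=o(1)$. This proves (a), because the proportion of neighbours of $v$ with the opposite sign is $(1-s(v)Ps(v))/2$.

\subsection*{The case $k=3$}

Now $q(P)=2+P$, so $\ip f{q(P)f}$ is the average over the edges $uv$ of $f(u)^2+f(v)^2+f(u)f(v)$. For $y,y'\in\mathbb Z+1/2$ we have
\[
y^2+y'^2+yy'\geq\tfrac12+\tfrac14\mathrm{sign}(yy'),
\]
with an excess of at least $1/2$ unless $|y|=|y'|=1/2$. Letting $\eta\to0$ slowly in (\ref{halfbound}), we get $h(G)\geq-\frac14+\frac14\ip s{Ps}+c\rho-o(1)$ for all typical $G$. With $\alpha=\beta/2$ and $e(G)=nx/2+O(n)$, this gives
\[
\beta\Psi(G)\geq-\beta nx/4+\alpha\sum_{uv\in E(G)}s(u)s(v)+c\rho nx-o(nx).
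\]
Let $\lambda=-\tanh\alpha=-(2^w-1)/(2^w+1)$. Then $\alpha\lambda+I(\nu_\lambda)=-\ln\cosh\alpha$, so Lemma~\ref{lower}(b) gives
\[
\ln Z\geq\beta nx/4+(nx/2)\ln\cosh\alpha-o(nx).
\]
Since $e^{-\alpha y}/\cosh\alpha=1+\lambda y$ for $y=\pm1$, it follows that
\[
\PP_n(G)\leq\QQ(G)\prod_{uv\in E(G)}\big(1+\lambda s(u)s(v)\big)\cdot e^{-c\rho nx+o(nx)}.
\]
Let $\QQ_s$ have independent edges with odds $(x/n)(1+\lambda s(u)s(v))$, and let $\bar s=n^{-1}\sum_vs(v)$. Comparing the normalizing constants of $\QQ$ and $\QQ_s$, we obtain
\[
\PP_n(G)\leq\QQ_s(G)\exp\big(-|\lambda|\bar s^2nx/2-c\rho nx+o(nx)\big).
\]
There are only $2^n=e^{o(nx)}$ possible functions $s$. So a.a.s.\ $\rho=o(1)$ and $\bar s=o(1)$. By (\ref{bernstein}) for $\QQ_s$, a.a.s.\ also
\[
e(A,B)=\frac xn\sum_{u\in A,\,v\in B}\big(1+\lambda s(u)s(v)\big)+o(nx)\quad\text{for all }A,B.
\]
Let $B$ be the set of vertices of one sign, and let $A$ be the set of vertices of the other sign with too many, or too few, neighbours in $B$. This gives (b). \hfill$\square$

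\section{Proof of Theorem~\ref{logic}}\label{applogic}

\noindent
Here $T$ consists of a central edge with $a$ leaves at one end and $b$ at the other, where $a\geq b\geq0$ and $k=a+b+1$. Stars are the case $b=0$. Axiom (A1) holds a.a.s.\ by Theorem~\ref{degrees}.

\subsection{Uniform degrees and axiom (A2)}

\begin{lem}\label{uniform}
A.a.s.\ every degree is $(1+o(1))x$.
\end{lem}

\begin{proof}
Consider typical graphs. Fix $\varepsilon>0$, an integer $j>2/\varepsilon$ and a vertex $u$. Two given edges at $u$ lie together in $O(x^{k-2})=o(L)$ embeddings.

Suppose that at least $n/4$ non-neighbours $v$ of $u$ have $\beta N_G(uv)\leq(1-\varepsilon)L$. We can join $u$ to $j$ of them in $n^{j-o(1)}$ ways, each multiplying the probability by at least $n^{-(1-\varepsilon)j-o(1)}$. Each resulting graph arises from at most $(\Gamma x+j)^j$ graphs. So this event has probability at most $n^{-\varepsilon j+o(1)}$.

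Suppose instead that every edge $uv$ at $u$ has $\beta N_G(uv)\geq(1+\varepsilon)L$. Deleting $j$ of them multiplies the probability by at least $n^{(1+\varepsilon)j-o(1)}$, and each result arises from at most $n^j$ graphs. So this event also has probability at most $n^{-\varepsilon j+o(1)}$. Hence a.a.s.\ neither event occurs for any $u$.

Put $y_v=\deg v/x$, let $\langle\cdot\rangle_u$ be the average over the neighbours of $u$, and let
\[
U_u=ay_u^a\langle y^b\rangle_u+by_u^b\langle y^a\rangle_u.
\]
The pair $uv$ can be used as the central edge or as a pendant edge, so
\begin{equation}\label{cost}
N_G(uv)=x^{k-1}\big(y_u^ay_v^b+y_u^by_v^a+U_u+U_v+O(1/x)\big).
\end{equation}
By Theorem~\ref{degrees}, all but $o(n)$ vertices $v$ have $y_v=1+o(1)$ and $U_v=k-1+o(1)$. Recall that $L\sim2\beta kx^{k-1}$. So a.a.s., for every $u$,
\begin{align}
y_u^a+y_u^b+U_u&\geq k+1-o(1),\label{nonedge}\\
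y_u^ay_v^b+y_u^by_v^a+U_u+U_v&\leq2k+o(1)\quad\text{for some neighbour $v$ of $u$.}\label{someedge}
\end{align}

Let $A=\max y_v\geq1-o(1)$ and $B=\min y_v\leq1+o(1)$. Put $p=A^aB^b$ and $p'=A^bB^a$, so that $p\geq p'$. Put $\tau=(p+p')/2$ and $\omega=B^a+B^b\leq2+o(1)$. Since $a\geq b$, we have $ap'+bp\leq(k-1)\tau\leq ap+bp'$.

At a vertex with $y_u=B$, (\ref{nonedge}) gives $\omega+(k-1)\tau\geq k+1-o(1)$. Thus $\tau\geq1-o(1)$. At a vertex with $y_u=A$, use (\ref{someedge}) and bound $U_v$ from below by (\ref{nonedge}). This gives
\begin{align*}
2k+o(1)&\geq(A^a-1)y_v^b+(A^b-1)y_v^a+ap+bp'+k+1\\
&\geq(k+1)\tau-\omega+k+1-o(1).
\end{align*}
So $(k+1)\tau\leq k-1+\omega+o(1)$. Together with $\tau\geq1-o(1)$ and $\omega\leq2+o(1)$, this forces $\omega\to2$ and $\tau\to1$. Hence $B\to1$ and $A\to1$.
\end{proof}

\noindent
When all degrees are $(1+o(1))x$, (\ref{cost}) gives $\beta N_G(uv)=(1+o(1))L$. Deleting $j+1$ given edges then multiplies the probability by $n^{j+1-o(1)}$. There are $O(n^j)$ ways to choose $j+1$ edges on $j$ vertices, so (A2) holds a.a.s.

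\subsection{Switchings and axiom (A3)}

Let $f_i(v)=(\deg v-1)_i$. The number of embeddings that map the central edge to a given edge $uv$, in either direction, depends only on $\deg u$, $\deg v$ and the number of common neighbours of $u$ and $v$. It is nonincreasing in the last number, and equals $f_a(u)f_b(v)+f_b(u)f_a(v)$ when that number is 0.

Let $uv$ and $u'v'$ be disjoint edges that lie in no triangle, and suppose that $uv'$ and $u'v$ are not edges. Let $G'$ be obtained by replacing the former two pairs by the latter two. Degrees are preserved, and no retained edge loses a common neighbour. Hence
\begin{equation}\label{switch}
\begin{split}
N(G)-N(G')\geq{}&\big(f_a(u)-f_a(u')\big)\big(f_b(v)-f_b(v')\big)\\
&+\big(f_b(u)-f_b(u')\big)\big(f_a(v)-f_a(v')\big).
\end{split}
\end{equation}

\begin{lem}\label{cycles}
Axiom (A3) holds a.a.s.\ if $T$ is a star, if $k=3$, or if $\theta_n\to\theta<\theta_T$.
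\end{lem}

\begin{proof}
Fix $\ell$ and $j$. By Lemma~\ref{uniform} there are a.a.s.\ $(1+o(1))nx^{\ell+1}$ directed paths $v_0\cdots v_{\ell+1}$, and each vertex occupies a given position in $(1+o(1))x^{\ell+1}$ of them. By Lemma~\ref{short}, for almost all of these paths the ball of radius $2\ell+1$ around $v_0$ induces a tree. For such a path, replace $v_0v_1$ and $v_\ell v_{\ell+1}$ by $v_0v_{\ell+1}$ and $v_\ell v_1$. This creates exactly one new $\ell$-cycle, namely $v_1\cdots v_\ell$.

We claim that a.a.s.\ $N$ grows by at most a constant for at least half of the paths. For a star, the right side of (\ref{switch}) is 0. For the path with three edges, it is bounded if $|z|\leq K$ at the four vertices involved. As $\sigma\leq\sigma_0$, this holds for two thirds of the paths when $K$ is a large constant. If $\theta<\theta_T$, then by Theorem~\ref{phases}(b) the four degrees are equal for almost all paths.

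Let $\bX$ be the set of typical graphs that have these properties and fewer than $j$ cycles of length $\ell$. Each of them admits at least $nx^{\ell+1}/3$ switchings that multiply its probability by at least a constant. To undo a switching we choose a directed edge on an $\ell$-cycle and one more directed edge, in at most $2\ell j\cdot\Gamma nx$ ways. So $\PP_n(\bX)=O(x^{-\ell})$.
\end{proof}

\noindent
This proves part (a) of Theorem~\ref{logic} and the first statement of part (b).

\subsection{The bipartite phase}

From now on $b\geq1$, $k\geq4$ and $\theta_n\to\theta>\theta_T$. Let $d_0=\lfloor x\rfloor$ and $d_1=d_0+1$. Call an edge {\em defective} unless it joins a vertex of degree $d_0$ to a vertex of degree $d_1$. Let $S=S(G)$ be the number of defective edges.

\begin{lem}\label{defects}
For every fixed $r$, a.a.s.\ $S\leq nx^{-r}$.
\end{lem}

\begin{proof}
If $G$ has no isolated vertex, then $|G|=\sum_{uv\in E(G)}(1/\deg u+1/\deg v)$. So $\Psi^*(G)$ is a sum over the edges of a function of the two degrees. Evaluating that function on the complete bipartite graph $K_{i,j}$, we find
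\begin{equation}\label{edgesum}
\Psi^*(G)=x^{k-2}\sum_{uv\in E(G)}\Big(\frac1{\deg u}+\frac1{\deg v}\Big)h(K_{\deg u,\deg v}).
\end{equation}

Let $h_*=h(K_{d_0,d_1})$. We claim that $h(K_{i,j})\geq h_*+c$ for all $i,j\in[\gamma x,\Gamma x]$ with $\{i,j\}\neq\{d_0,d_1\}$. By Lemma~\ref{expansion}(a) we may assume that the two values of $z$ are bounded. Write them as $\mu\pm\delta$. By Lemma~\ref{expansion}(c),
\[
h(K_{i,j})+q(1)\theta^2=q(1)(\mu-\theta)^2+q(-1)\delta^2+o(1).
\]
If $\mu$ and $\delta$ are integers, the main term on the right is at least $q(1)\theta^2$. Otherwise both lie in $\mathbb Z+1/2$. Its minimum is then $q(1)(\frac12-\theta)^2+\frac14q(-1)$, attained only for the values $\{0,1\}$. This is less than $q(1)\theta^2$ exactly when $\theta>(q(1)+q(-1))/(4q(1))=\theta_T$. The claim follows. By (\ref{edgesum}), typical graphs satisfy
\begin{equation}\label{energygap}
\Psi(G)\geq nx^{k-2}h_*+cx^{k-3}S-n^{1-\kappa}.
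\end{equation}

We now compare entropies. Let $\rho_0=d_1/(d_0+d_1)$ and $\rho_1=1-\rho_0$, and define
\[
F(n_0,n_1,m)=\frac{m!\,(x/n)^m}{(\rho_0\,d_0!)^{n_0}(\rho_1\,d_1!)^{n_1}}.
\]
Let $n^*$ be the largest multiple of $d_0+d_1$ not exceeding $n$. Put $n_i^*=\rho_in^*$, $m^*=d_0n_0^*=d_1n_1^*$ and $F^*=F(n_0^*,n_1^*,m^*)$.

Consider the graphs with no defective edge in which exactly the vertices outside $[n^*]$ are isolated. By (\ref{edgesum}) they have $\Psi\leq nx^{k-2}h_*+O(x^{k+1})$. Their vertices of degree $d_0$ can be chosen in $\binom{n^*}{n_0^*}\geq\rho_0^{-n_0^*}\rho_1^{-n_1^*}/(n+1)$ ways. So (\ref{mckay}) gives
\begin{equation}\label{Zbip}
Z\geq Q_0F^*\exp\big(-\beta nx^{k-2}h_*-O(x^{k+1})\big).
\end{equation}

Next consider the typical graphs with $S\geq nx^{-r}$ defective edges, $m$ other edges, and $n_i$ vertices of degree $d_i$. They satisfy $m\leq d_in_i\leq m+2S$ and $0\leq n-n_0-n_1\leq2S/(\gamma x)$. Hence
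\[
m=m^*+O(S),\qquad n_i=n_i^*+O(S/x).
\]
We have $m!/m^*!\leq(\Gamma nx)^{m-m^*}$ if $m\geq m^*$, and $m!/m^*!\leq(e/m^*)^{m^*-m}$ otherwise. It follows that $F(n_0,n_1,m)\leq F^*e^{O(S\ln x)}$.

Such a graph is specified by four choices.
\begin{enumerate}
\item The defective edges, in at most $n^{2S}/S!$ ways.
\item The vertices of degree other than $d_0,d_1$. They are endpoints of defective edges, so there are at most $4^S$ ways.
\item The division of the other vertices by degree, in at most $\rho_0^{-n_0}\rho_1^{-n_1}$ ways.
\item The remaining edges. They form a bipartite graph with known degrees, so there are at most $m!\,d_1^{2S}/(d_0!^{n_0}d_1!^{n_1})$ ways.
\end{enumerate}
Since $(nx)^S/S!\leq(ex^{r+1})^S$, the $\QQ$-probability of these graphs is at most $Q_0F^*e^{O(S\ln x)}$. By (\ref{basic}), (\ref{energygap}) and (\ref{Zbip}), their $\PP_n$-probability is at most
\[
\exp\big(O(S\ln x)-cx^{k-3}S+O(n^{1-\kappa})+O(x^{k+1})\big)\leq e^{-S},
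\]
because $k\geq4$ and $S\geq nx^{-r}$. Now sum over the polynomially many values of $S,m,n_0,n_1$.
\end{proof}

\noindent
It remains to exclude cycles of odd length $\ell\geq5$. Let $\bX$ be the set of typical graphs that contain an $\ell$-cycle, satisfy (A2) for $j\leq\ell+1$, and have $\cyc_3\leq n$ and $S\leq nx^{-\ell-1}$. All these conditions, apart from containing the cycle, hold a.a.s. So it suffices to prove that $\PP_n(\bX)\to0$.

Let $G\in\bX$ and fix an $\ell$-cycle. By (A2), none of its edges lies in a triangle. As $\ell$ is odd, it has an edge $uv$ whose degrees are both at most $d_0$ or both at least $d_1$. There are at least $n$ non-defective edges $u'v'$ that lie in no triangle and have distance at least 2 from the cycle. Orient such an edge so that $\deg u'=d_0$ in the first case and $\deg u'=d_1$ in the second. Then switch $uv,u'v'$ to $uv',u'v$. In each product in (\ref{switch}) the factors are both nonpositive or both nonnegative, so $\PP_n(G')\geq\PP_n(G)$.

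The edge $u'v$ is defective in $G'$, and $S(G')\leq S(G)+2$. To undo the switching we choose the directed defective edge $u'v$, and then a walk of length $\ell$ that goes from $v$ along the rest of the cycle to $u$ and on to $v'$. Therefore
\[
\PP_n(\bX)\leq\frac{2(nx^{-\ell-1}+2)(\Gamma x)^\ell}{n}\longrightarrow0.
\]
This completes the proof of Theorem~\ref{logic}. \hfill$\square$

\end{document}
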